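# A Short Proof of Stability for Minimum-Norm Interpolating Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm is stable if replacing one training example barely changes its predictions. El Harzli et al. (2026) state that minimum-norm interpolation with deep ReLU networks is stable whenever a stable sub-network feeds into a nearly rank-one layer. We derive their bound from one Lipschitz inequality applied to rescaled inputs. The proof gives smaller constants and needs no lower bound on the sample size. The original argument uses two conditions that its printed hypotheses do not imply, and we show that the theorem as printed is false. We prove the theorem with these two conditions made explicit.

## 1 Introduction

**Background and motivation.** Stability explains generalization through the sensitivity of an algorithm to its training set (Bousquet and Elisseeff, 2002; Kutin and Niyogi, 2002). It is hard to establish for deep networks, because nearly identical training sets can produce unrelated weights. El Harzli et al. (2026) approach the problem through the low-rank bias of minimum-norm interpolants (Timor et al., 2023). Their main theorem says that a nearly rank-one layer passes the stability of the preceding layers on to the output.

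**Technical contributions.** The original proof writes each of the two trained networks as a slope times the output of its sub-network, plus an error. It proves a margin lemma, solves for the two slopes at a shared training point, and estimates a difference of quotients. A sample-size condition keeps the denominators away from zero.

We keep the idea of using a shared training point, but need no slopes, quotients or margin lemma. Three observations suffice:

- A nearly rank-one layer can hardly distinguish two inputs with the same sub-network value.
- A test point and a training point can be rescaled to have exactly the same sub-network value.
- The two networks agree at every nonnegative multiple of a shared training point.

The statement itself needs a correction. The original proof applies sub-network stability at a training point as well as at the test point, and it treats the two values as having the same sign. It also drops a square root when passing from stable rank to distance from rank one. We assume what that proof uses and obtain its full conclusion. We also give the bound that follows from the stable-rank condition itself, and show by examples that these gaps are real.

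**Paper organization.** Section 2 fixes notation. Section 3 states the results, and Section 3.1.1 contains the short proof. The appendix holds further consequences, related work and two deferred arguments.

## 2 Preliminaries

**Neural networks.** Let $\sigma(t)=\max(t,0)$ act coordinatewise. A network of depth $L$, hidden width $d$ and input dimension $d_0$ computes
$$h_0(x)=x,\qquad h_\ell(x)=\sigma(W_\ell h_{\ell-1}(x))\quad(1\le\ell<L),\qquad N(x)=W_Lh_{L-1}(x).$$
These maps are positively homogeneous: for instance, $N(cx)=cN(x)$ for $c\ge0$. If every $\|W_\ell\|_2\le B$, then any $m$ consecutive layers form a $B^m$-Lipschitz map that sends $0$ to $0$.

**Stable rank.** Following El Harzli et al., we put $\mathrm S(W)=\|W\|_F/\|W\|_2$.

**Training set.** We draw $n\ge2$ i.i.d. examples $(x_j,y_j)$ with $\|x_j\|\le1$ and $y_j=\pm1$. A second training set is obtained by replacing example $i$ with an independent copy. The inputs $x_j$ with $j\ne i$ are called *shared*.

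**Minimum-norm interpolation.** The algorithm $\mathcal T$ returns weights minimizing $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2$ subject to $N(x_j)=y_j$ for all $j$. From now on, $N$ and $N'$ denote its outputs on the two training sets.

**Algorithmic stability.** We call $\mathcal T$ *$\beta$-uniformly $\epsilon$-stable* if, for each $i$,
$$\mathbb P\big(|N(x)-N'(x)|\le\epsilon\big)\ge1-\beta .$$
The definition in El Harzli et al. suggests a fresh test point $x$, whereas their proof takes $x$ to be the replacement point. Our theorem covers both readings.

## 3 From a stable sub-network to a stable network

We need two assumptions and one hypothesis.

**Assumption 1 ($B$-admissible data).** Each training set is interpolated by a teacher network of width $d$ and depth $L^*$, with $2\le L^*\le L$, whose weight matrices have Frobenius norm at most $B$.

The labels are $\pm1$, so this forces $B\ge1$.

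**Definition 2 (Sub-network).** Fix $1\le k\le L-1$ and write $W_k=\lambda uv^\top+E$, where $(\lambda,u,v)$ is a leading singular triple. The sub-network of $N$ is $f(x)=v^\top h_{k-1}(x)$. That of $N'$ is denoted $f'$.

**Assumption 3 (Nearly rank-one layer).** In both trained networks, $\|E\|_2\le\delta\|W_k\|_F$.

A shared input $z$ is an *anchor* for $x$ if
$$|f(x)-f'(x)|\le\epsilon,\qquad |f(z)-f'(z)|\le\epsilon,\qquad f(x)f(z)\ge0 .$$

**Hypothesis 4 (Stable sub-network).** For each $i$, the test point has an anchor with probability at least $1-\beta$.

**Main result 5.** *Under Assumptions 1 and 3 and Hypothesis 4, $\mathcal T$ is $\beta$-uniformly $(2B^{2L-k+1}\epsilon+6B^{2L}\delta)$-stable. In particular, for $\delta=a\epsilon$ it is $\beta$-uniformly $\epsilon'$-stable with the bound of El Harzli et al.,*
$$\epsilon'=(1+8B^{2L-k+1})\,\epsilon+2a\big(B^L+B^{2L-k+1}\epsilon+4B^{3L-k+1}\big)\,\epsilon .$$

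The printed theorem claims this last conclusion from Assumption 1 together with
$$\mathrm S(W_k)\le1+a\epsilon,\qquad \mathbb P\big(|f(x)-f'(x)|\le\epsilon\big)\ge1-\beta,\qquad n^\alpha\ge M\max(2aB^L,\,4B^{L-k+1}),\tag{1}$$
where $\epsilon=Mn^{-\alpha}$. We drop the third condition. The other two compare with ours as follows.

- *The low-rank condition.* The original proof uses it only through $\|E\|_F\le a\epsilon\|W_k\|_F$, which gives Assumption 3 with $\delta=a\epsilon$. However, the correct relation is $\|E\|_F^2/\|W_k\|_F^2=1-\mathrm S(W_k)^{-2}\le2a\epsilon$. So under the printed condition, Main result 5 applies with $\delta=\sqrt{2a\epsilon}$.
- *The stability condition.* The original proof invokes it at $x$ and again, in its step (a), at the shared input $x_1$. It also uses one slope for both points, although there is a separate slope for each sign of $f$. Thus it treats $x_1$ as an anchor.

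Both discrepancies matter.

**Main result 6.** *The following hold with $L=L^*=2$ and $k=1$.*

*(a) There is a distribution for which $W_1$ always has rank one and $f\equiv f'$, but $|N(x)-N'(x)|=1$ with positive probability for every $n$. Hence the printed theorem fails for $\beta=0$ and all large $n$, under either reading of the test point.*

*(b) For all $n\ge2$, $0<\beta<1/2$ and $a,\alpha>0$, there is an instance with a fresh test point in which Assumption 1 and (1) hold, but $|N(x)-N'(x)|>\epsilon'$ with probability at least $1-\beta$.*

*(c) For $0<\tau<1$, there are two $3$-admissible training sets, differing in one example, such that $f\equiv f'$ and $\mathrm S(W_1)\le1+\tau^2$ in both networks, but $|N(x)-N'(x)|=\tau$ at a point that has an anchor.*

Part (a) shows that the sign requirement on the anchor cannot be dropped. Part (b) shows the same for stability at the anchor. Part (c) shows that, for a given pair of training sets, the square root is unavoidable.

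### 3.1 Proofs of the main results

#### 3.1.1 Stability with a nearly rank-one layer

Main result 5 comes from a deterministic statement.

**Theorem 7.** *Under Assumptions 1 and 3, every $x$ in the unit ball that has an anchor satisfies*
$$|N(x)-N'(x)|\le2B^{2L-k+1}\epsilon+6B^{2L}\delta .$$

**The idea.** If $z$ is an anchor for $x$, then $f$ takes the same value at $|f(z)|\,x$ and at $|f(x)|\,z$, and $f'$ nearly does. So neither network separates these two points by much, and at the second point the networks coincide.

Minimality is used only to bound the layers. The balancing argument below is that of Timor et al. (2023).

**Lemma 8.** *Under Assumption 1, every layer of a minimum-norm interpolant has $\|W_\ell\|_F\le B$.*

*Proof.* Rescale all layers so that their Frobenius norms equal the geometric mean of the original norms. This preserves the function. By the AM–GM inequality it strictly lowers $\|\theta\|^2$ unless the norms were already equal, so at a minimizer they are equal. Comparison with the teacher gives $\|\theta\|^2\le LB^2$. If $L^*<L$, we first extend the teacher to depth $L$ with the same bound $B$. Appendix C.1 supplies this step, which the original proof also needs but omits. ∎

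*Proof of Theorem 7.* Put $K=B^{L-k+1}$ and $\eta=\delta B^L$. By Lemma 8, $\lambda\le B$ and $\|E\|_2\le\delta B$. Hence, for all $p,q\in\mathbb R^{d_0}$,
$$|N(p)-N(q)|\le B^{L-k}\big\|(\lambda uv^\top+E)\big(h_{k-1}(p)-h_{k-1}(q)\big)\big\|\le K|f(p)-f(q)|+\eta\|p-q\|.\tag{2}$$
The same inequality holds for $N'$ and $f'$.

Let $z$ be an anchor for $x$, and put $s=|f(z)|$, $t=|f(x)|$ and $\Delta=|N(x)-N'(x)|$. Homogeneity and interpolation give
$$f(sx)=f(tz),\qquad |f'(sx)-f'(tz)|\le(s+t)\epsilon,\qquad N(tz)=N'(tz).$$
Since $\|sx-tz\|\le s+t$, applying (2) to both networks yields
$$s\Delta\le|N(sx)-N(tz)|+|N'(tz)-N'(sx)|\le(s+t)(K\epsilon+2\eta).\tag{3}$$
Applying (2) to the pair $(z,0)$ yields
$$1\le Ks+\eta.\tag{4}$$
Multiply (4) by $\Delta$, and use (3) together with $s,t\le B^{k-1}$ and $\Delta\le2B^L$:
$$\Delta\le Ks\Delta+\eta\Delta\le2B^L(K\epsilon+2\eta)+2B^L\eta=2B^{2L-k+1}\epsilon+6B^{2L}\delta.\qquad∎$$

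*Proof of Main result 5.* Apply Theorem 7 on the event in Hypothesis 4. For $\delta=a\epsilon$ the bound is at most $\epsilon'$, because $B\ge1$ and $2L\le3L-k+1$. ∎

#### 3.1.2 Instability under the printed hypotheses

Nothing in this section is needed for Main result 5. The examples use the following lemma, proved in Appendix C.2.

**Lemma 9.** *Let $L=2$ and $d\ge2$, and suppose $y_jy_l\,x_j^\top x_l\ge0$ for all $j,l$. For each label $y$, suppose $w_y$ is a nonnegative combination of the inputs with that label and has inner product $1$ with each of them. Take $w_y=0$ if the label is absent. Then every minimum-norm interpolant satisfies*
$$N(x)=\sigma(w_+^\top x)-\sigma(w_-^\top x),\qquad W_1^\top W_1=\sum_{y:\,w_y\ne0}\frac{w_yw_y^\top}{\|w_y\|},$$
*and both of its layers have squared Frobenius norm $\|w_+\|+\|w_-\|$.*

*Proof of Main result 6.* We orient $v$ so that its first coordinate is positive.

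(a) Let $d=d_0=2$, and draw $(e_1,+1)$ and $(-e_1,-1)$ with equal probability. Lemma 9 applies with $w_y=ye_1$ for each label present. So the data are $\sqrt2$-admissible, $W_1$ has rank one, and $v=e_1$ for every training set.

With probability at least $2^{-n-2}$, all the original labels are $+1$ while the replacement and test inputs equal $-e_1$. Then $N(x)=0$ and $N'(x)=-1$. On the other hand, for fixed $a,M,\alpha$, the conditions (1) hold with $\beta=0$ for all large $n$, and $\epsilon'\to0$.

(b) Fix $m\ge(n+2)^2/\beta$ and $0<\tau\le1/n$. Let $d=d_0=m+1$, with basis $e_0,\dots,e_m$, and put $b_j=2+\tau j/m$. The input is $(e_0+e_J)/b_J$, with $J$ uniform on $\{1,\dots,m\}$. Every label is $+1$.

Let $I$ be the set of indices in a training set, let $r=|I|$, and let $\bar b$ be the mean of $b_j$ over $I$. Put
$$\omega=\frac{r\bar b}{r+1}\in[1,2],\qquad V=\sum_{j\in I}(b_j-\bar b)^2\le n\tau^2 .$$
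Lemma 9 applies with $w_+=\sum_{j\in I}(b_j-\omega)(e_0+e_j)$, which satisfies
$$w_+^\top e_0=\omega,\qquad \|w_+\|^2=\omega^2(1+1/r)+V\le9 .$$
So the data are $2$-admissible and $W_1$ has rank one. At a test point with index $J\notin I$,
$$N(x)=\frac{\omega}{b_J},\qquad f(x)=\frac1{b_J}\Big(1+\frac1r+\frac V{\omega^2}\Big)^{-1/2}.$$

With probability at least $1-\beta$, all $n+2$ sampled indices are distinct. Then $r=n$ for both training sets, and
$$|f(x)-f'(x)|\le n\tau^2,\qquad |N(x)-N'(x)|\ge\frac{\tau}{3m(n+1)} .$$
Choose $M$ so that $\epsilon=n\tau^2$. For small enough $\tau$, (1) holds and the last lower bound exceeds $\epsilon'=O(\tau^2)$.

(c) Let $d=d_0=2$, $p=(\tfrac12,0)$ and $q=(\tfrac{1-\tau}2,\tfrac12)$. Both training sets contain $(p,+1)$ and $(-p,-1)$. The third example is $(q,+1)$ in the first set and $(-q,-1)$ in the second. Put
$$w=(2,2\tau)=4(1-\tau+\tau^2)\,p+4\tau\,q .$$
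Lemma 9 applies with $(w_+,w_-)=(w,-4p)$ and $(4p,-w)$ respectively, so both sets are $3$-admissible.

The two matrices $W_1^\top W_1$ coincide, so $f\equiv f'$. Moreover,
$$\mathrm S(W_1)^2\le\|W_1\|_F^2/\|W_1e_1\|^2\le1+\tau^2 .$$
Since $f$ is linear, one of $\pm p$ is an anchor for $x=-q$. Finally, $N(x)=-(1-\tau)$ and $N'(x)=-1$. ∎

## 4 Conclusions, limitations, and open questions

One Lipschitz inequality and positive homogeneity suffice to carry stability from a sub-network to the output. As in El Harzli et al., the stability of the sub-network is assumed.

We have proved a corrected theorem, since the printed one is false. With the stable-rank condition in place of $\delta=a\epsilon$, our second term has order $\sqrt{a\epsilon}$. Main result 6(c) shows that this order is optimal for a given pair of training sets. We do not know whether imposing the stable-rank condition on every training set in the support could restore a linear rate by a different argument.

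## Appendix A. Further consequences

When both labels have positive probability, the anchor need not be assumed. The price is a larger failure probability, and Main result 6(a) shows that some increase is necessary.

**Proposition 10.** *Suppose Assumptions 1 and 3 hold and each label has probability at least $\rho>0$.*

*(i) Suppose that, with probability at least $1-\beta$, we have $|f-f'|\le\epsilon$ on the whole support of the inputs. Then the bound of Theorem 7 fails with probability at most $\beta+2(1-\rho)^{n-1}$.*

*(ii) Suppose that $\mathbb P(|f(x)-f'(x)|\le\epsilon)\ge1-\beta$ for the replacement point $x$, and that the trained sub-network does not depend on the order of the examples. Then the bound of Theorem 7, with $2\epsilon$ in place of $\epsilon$, fails at $x$ with probability at most $(1+4/\rho)\beta+2e^{-\rho(n-1)/8}$.*

For $\delta=a\epsilon$, both bounds are still at most $\epsilon'$. The condition in (i) has the form of weak hypothesis stability in Kutin and Niyogi (2002). The condition in (ii) is the printed stability hypothesis, read as in the original proof.

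*Proof.* If $\eta\ge1$, the bound follows from $\Delta\le2B^L$. So assume $\eta<1$.

Let $z_+,z_-$ be shared inputs with labels $+1,-1$. By (4), $s=|f(z_-)|$ and $t=|f(z_+)|$ are positive. If $f(z_+)$ and $f(z_-)$ had the same sign, (2) at $(sz_+,tz_-)$ would give $s+t\le\eta(s+t)$, which is impossible. So for any $x$, one of $z_\pm$ meets the sign requirement. It therefore suffices to have sub-network stability at $x$ and at one shared input of each label.

For (i), a label is missing from the shared examples with probability at most $2(1-\rho)^{n-1}$.

For (ii), give the replacement example index $0$. Let $f_{-j}$ be the sub-network trained on the $n+1$ examples with example $j$ removed, so that $f=f_{-0}$ and $f'=f_{-i}$. By exchangeability,
$$\mathbb P\big(|f_{-j}(x_j)-f_{-l}(x_j)|>\epsilon\big)\le\beta\qquad(j\ne l).$$
Taking $l=0$ and $l=i$ shows that each shared input has $|f(x_j)-f'(x_j)|>2\epsilon$ with probability at most $2\beta$.

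By Markov's inequality, there are fewer than $\rho(n-1)/2$ such inputs, except with probability $4\beta/\rho$. By the Chernoff bound, each label occurs more than $\rho(n-1)/2$ times among the shared examples, except with total probability $2e^{-\rho(n-1)/8}$. Adding the failure probability $\beta$ at $x$ finishes the proof. ∎

## Appendix B. Other related work

**Rank-one layers.** Golowich et al. (2018, Section 4.1) observed that a network with a nearly rank-one layer is close to a univariate Lipschitz function of a shallower network. Inequality (2) is a two-point form of this observation, which also underlies the signal-preservation lemma of El Harzli et al. Our simplification lies in the rescaling step (3) and in combining it with (4) by multiplication.

**Minimum-norm networks.** Balancing the layers and extending a teacher by narrow layers both appear in Timor et al. (2023). Lemma 9 is an interpolation analogue of results on orthogonally separable data by Phuong and Lampert (2021) and Lyu et al. (2021, Appendix H). Its proof is a weak-duality argument in the style of Ergen and Pilanci (2021).

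**Notions of stability.** The comparison through a third training set in Proposition 10(ii) follows the proof of Theorem 3.16 in Kutin and Niyogi (2002).

## Appendix C. Deferred proofs

### C.1 Extending the teacher when $L^*<L$

Let $w^\top$ be the teacher's last layer. In both constructions below, unused weights are zero.

If all labels equal $y$, replace this layer by one hidden unit with weights $yw$. Pass its output through weights equal to $1$, and end with the weight $y$. Every new layer has norm at most $B$, since $B\ge1$.

If both labels occur, $w$ has entries of both signs, so $d\ge2$. Use two hidden units with weights $\sigma(w)$ and $\sigma(-w)$, then $2\times2$ identity layers, and end with $(1,-1)$. The function is unchanged because hidden activations are nonnegative. The new layers have norm $\|w\|$ or $\sqrt2$, so it remains to show that $B^2\ge2$.

Let $p_0,q_0$ be inputs with labels $+1,-1$, and let $p_\ell,q_\ell$ be their images after $\ell$ teacher layers. For $\ell<L^*$, let $A_\ell$ be the area of the parallelogram spanned by $p_\ell$ and $q_\ell$. Put $A_{L^*}=1$.

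Suppose $p_{\ell-1}^\top q_{\ell-1}\ge0$, and write $q_{\ell-1}=cp_{\ell-1}+r$ with $c\ge0$ and $r\perp p_{\ell-1}$. If $W$ is the teacher's $\ell$-th matrix, then
$$A_\ell\le\|p_\ell\|\,\|q_\ell-cp_\ell\|\le\|Wp_{\ell-1}\|\,\|Wr\|\le\tfrac12B^2A_{\ell-1}.\tag{5}$$
For $\ell=L^*$, the first inequality reads $1\le1+c$. The second uses homogeneity and the Lipschitz property of $\sigma$. The third uses $2\|We\|\|We'\|\le\|W\|_F^2$ for orthonormal $e,e'$.

Hidden activations are nonnegative, so (5) holds for every $\ell\ge2$. If $p_0^\top q_0\ge0$, it also gives $A_1\le B^2/2$.

If instead $p_0^\top q_0<0$, take a row $g$ of the first matrix and put $b=\sigma(g^\top p_0)$ and $b'=\sigma(g^\top q_0)$. Then
$$b^2+b'^2=g^\top(bp_0+b'q_0)\le\|g\|\sqrt{b^2+b'^2},$$
so $b^2+b'^2\le\|g\|^2$. Summing over rows gives $2A_1\le\|p_1\|^2+\|q_1\|^2\le B^2$.

In both cases $1=A_{L^*}\le(B^2/2)^{L^*}$, so $B^2\ge2$. ∎

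### C.2 Proof of Lemma 9

For each label $y$ present, take one unit with incoming weights $w_y/\|w_y\|^{1/2}$ and outgoing weight $y\|w_y\|^{1/2}$. This network interpolates, and it has $\|\theta\|^2=2(\|w_+\|+\|w_-\|)$.

Conversely, let $N(x)=\sum_r\gamma_r\sigma(g_r^\top x)$ interpolate. Fix a label $y$ that is present, and write $w_y=\sum_jc_jx_j$ over the inputs with that label, with $c_j\ge0$. Then $\sum_jc_j=\|w_y\|^2$.

Let $s_r$ be the part of the sum $\sum_jc_jx_j$ over those $j$ with $g_r^\top x_j>0$. The inputs involved have nonnegative inner products, so $\|s_r\|^2+\|w_y-s_r\|^2\le\|w_y\|^2$. Therefore
$$\|w_y\|^2=\sum_jc_j\,yN(x_j)\le\sum_{r:\,y\gamma_r>0}|\gamma_r|\,g_r^\top s_r\le\|w_y\|\sum_{r:\,y\gamma_r>0}\frac{\gamma_r^2+\|g_r\|^2}2 .$$
Dividing by $\|w_y\|$ and summing over $y$ shows that the network constructed above is optimal.

For any minimizer, all these inequalities are equalities. So the units with $y\gamma_r>0$ satisfy $s_r=w_y$, $g_r=|\gamma_r|\,w_y/\|w_y\|$ and $\sum\gamma_r^2=\|w_y\|$, and all units not counted in these sums vanish. The stated formulas follow. ∎
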